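# The Price of Stability of Homophilic Resource Selection with Many Types

Claude

*Autonomous unpublished manuscript*

## Abstract

In Schelling Resource Selection Games, every agent picks an accessible resource, and her utility is the fraction of its users that share her type, capped at a threshold $\tau$. With two types, some equilibrium is always within a constant factor of the social optimum. We ask whether this efficiency comes from homophily or from having only two types.

It comes from having two types. With $t$ types, the Price of Stability is $\Theta(\sqrt{1+\tau t})$, for impact-blind and for impact-aware agents. This refutes the claim that the two-type bound $1/\tau$ extends to more types. An equilibrium meeting our upper bound can be computed in polynomial time. For fixed $\tau$ and large $t$, approximating even the best equilibrium within a smaller order is NP-hard.

For $\tau=1$ and large $t$, the Price of Stability lies between $0.249\sqrt t$ and $0.274\sqrt t$ for impact-blind agents, and between $0.455\sqrt t$ and $0.68\sqrt t$ for impact-aware agents. Hence, better-informed agents have a strictly worse guarantee. Finally, for two types we determine the impact-blind Price of Stability exactly for every $\tau$. Its maximum is $8/7$.

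## 1 Introduction

Families choosing a school and fans choosing a pub care about who else will be there. Gadea Harder, Krogmann, Lenzner and Skopalik (2023) model such choices as a game in which red and blue agents seek resources with a high fraction of their own color. They consider two kinds of agents. Impact-aware agents know how their arrival changes a resource, while impact-blind agents see only its current composition.

A striking feature of this game is that selfish moves help society. For $\tau=1$, every impact-blind improving move raises the social welfare, so the social optimum is stable. For general $\tau$, this gives a Price of Stability of at most $1/\tau$. A footnote of their paper states that this bound also holds for more types.

Real populations have more than two types, and a third type introduces a new effect. An agent who wants more peers is indifferent to whether the *other* users of a resource form one group or many. The social welfare is not indifferent.

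**Example 1.** Let $\tau=1$. Four blue and four green agents can only use $q_1$. One red and seven blue agents can only use $q_2$. A second red agent can use both resources. On $q_1$ she has utility $\frac19$ and sees a red fraction of $\frac18$ on $q_2$, so she uses $q_2$ in the unique equilibrium. Her move lowers the social welfare from $\frac{33}{9}+\frac{50}{8}=\frac{357}{36}$ to $4+\frac{53}{9}=\frac{356}{36}$.

We determine how much welfare this effect can destroy.

### 1.1 Model and Notation

An instance of the *Schelling Resource Selection Game* consists of a set $Q$ of resources, a set $A$ of $n$ agents, a bipartite accessibility graph between them, and a threshold $\tau\in(0,1]$. Each agent has one of $t\ge2$ colors, and not all colors need to occur. We write $Y(q)$ for the set of agents with access to $q$. An agent with only one accessible resource is *fixed*.

A strategy profile $\mathbf s$ assigns to each agent $a$ an accessible resource $\mathbf s(a)$. Let $\#(q,\mathbf s)$ be the number of users of $q$, let $\#_i(q,\mathbf s)$ be the number of users of color $i$, and let $\rho_i(q,\mathbf s)=\#_i(q,\mathbf s)/\#(q,\mathbf s)$. An agent $a$ of color $i$ has *fraction* and *utility*
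$$f(a,\mathbf s)=\rho_i(\mathbf s(a),\mathbf s)\qquad\text{and}\qquad u(a,\mathbf s)=\min\{f(a,\mathbf s),\tau\}.$$

A move of $a$ to $q$ is *impact-aware improving* if it raises her utility. It is *impact-blind improving* if $\min\{\rho_i(q,\mathbf s),\tau\}>u(a,\mathbf s)$, where an empty resource counts as showing the fraction $1$. Profiles without such moves are *impact-aware equilibria (IAE)* and *impact-blind equilibria (IBE)*, respectively. Every impact-blind improving move is impact-aware improving, so every IAE is an IBE.

The *social welfare* is $W(\mathbf s)=\sum_a u(a,\mathbf s)$, and $\mathrm{OPT}$ denotes its maximum. The *Price of Stability* $\text{IBE-PoS}(t,\tau)$ is the supremum, over all instances, of $\mathrm{OPT}$ divided by the welfare of the best IBE. We define $\text{IAE-PoS}(t,\tau)$ in the same way, so $\text{IBE-PoS}\le\text{IAE-PoS}$. The *Price of Anarchy* uses the worst equilibrium instead.

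When comparing a profile $\mathbf s$ with a social optimum $\mathbf s^*$, we write $N_q=\#(q,\mathbf s)$ and $N_q^*=\#(q,\mathbf s^*)$. Moreover, $D_{iq}$ is the set of agents of color $i$ on $q$ in $\mathbf s^*$, its size is $x_{iq}$, and $W_q^*$ is the total utility on $q$ in $\mathbf s^*$. We use $0\ln0=0$.

### 1.2 Related Work

For two colors, Gadea Harder et al. (2023) determine the Price of Anarchy. They show that the IBE-PoS is at most $\min\{1/\tau,\sqrt2\}$ and that it exceeds $1$ for $\tau\le\frac12$. Their footnote 2 extends the upper bounds on both prices (their Theorems 8 and 10) to more types. Our results show that these extensions fail. Their two-color results are not affected.

Closest to our work is the entropy potential of Alimi et al. (2026). They prove that impact-aware dynamics converge in $O(n^3\log t)$ steps for every $\tau$ and any number of colors, which settles the existence of IAE. We use their potential, but we apply it to moves of groups in order to control the welfare. To our knowledge, no correct bound on the Price of Stability that depends on $t$ has been given. Zeiler (2025) studies the existence of equilibria for single-peaked utilities.

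The Price of Stability has also been studied for Schelling Games on graphs (Agarwal et al. 2021; Kanellopoulos, Kyropoulou and Voudouris 2021), where each location holds at most one agent. It has been studied for Fractional Hedonic Games as well (Bilò et al. 2018), where coalitions form without access restrictions.

Several of our techniques have precedents. Bounding the Price of Stability at an optimum of a potential goes back to Anshelevich et al. (2008). A square-root loss for maximizers of the Nash welfare is known in fair allocation (Bertsimas, Farias and Trichakis 2011), where the parameter is the number of players. Our main lower bound is a contagion argument in the spirit of Morris (2000). The two-color analysis uses supporting lines of convex functions, as in the theory of proper scoring rules (Savage 1971).

### 1.3 Our Contribution

Our main result is that both Prices of Stability are $\Theta(\sqrt{1+\tau t})$, with absolute constants, whereas the Price of Anarchy is $\Theta(1+\tau t)$.

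The upper bound follows from a *square law* that does not depend on the number of colors. If the optimum achieves a share $w$ of the ideal welfare $\tau n$, then an efficiently computable IAE achieves a share of at least $w^2/(4e)$. For the lower bound, we build a cascade in which agents of many colors flood the homogeneous resources. For fixed $\tau$ and $t\ge9\lceil1/\tau\rceil$, the cascade also gives NP-hardness of approximating the best equilibrium within a factor of the same order.

We then separate the two kinds of agents. For $\tau=1$ and $t\to\infty$, we obtain the following bounds on $\mathrm{PoS}/\sqrt t$, up to $o(1)$ terms.

| | lower bound | upper bound |
|---|---|---|
| impact-blind | $1/4$ | $\sqrt{6/5}\,/4\approx0.274$ |
| impact-aware | $1/\sqrt{2+2\sqrt2}\approx0.455$ | $e/4\approx0.680$ |

The two ranges are disjoint, although the exact constants remain open. On a single instance, the best IBE can be better than the best IAE by a factor of order $\sqrt t$.

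Finally, we compute $\text{IBE-PoS}(2,\tau)$ for all $\tau$. This replaces the bound $\sqrt2$ by the tight bound $8/7$.

## 2 Equilibrium Existence and Computation

We first construct equilibria in which no group of one color is much worse off than it would be on a common accessible resource. Call a profile $\mathbf s$ *$\beta$-safe* if, for every resource $q$ and every monochromatic set $D\subseteq Y(q)$ of size $d\ge1$,
$$\Big(\prod_{a\in D}f(a,\mathbf s)\Big)^{1/d}\ \ge\ \frac{d}{\beta\,(\#(q,\mathbf s)+d)}.\tag{1}$$
Some agents of $D$ may already use $q$.

### 2.1 Impact-Aware Equilibria

**Theorem 1.** *An $e$-safe profile that is an IAE for every $\tau$ can be computed in polynomial time.*

*Proof.* We use the potential of Alimi et al. (2026) in its multiplicative form
$$M(\mathbf s)=\prod_{q}\frac{\#(q,\mathbf s)!}{\prod_i\#_i(q,\mathbf s)!}\in[1,t^n].$$
Removing an agent from a resource multiplies $M$ by her current fraction. Inserting her divides $M$ by her new fraction. So a move that raises the fraction of the moving agent divides $M$ by at least $1+1/n^2$.

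Let $q$, $D$ and $d$ be as in (1), and let $N=\#(q,\mathbf s)$. Call $(q,D)$ *profitable* if
$$\binom{N+d}{d}\prod_{a\in D}f(a,\mathbf s)<\frac12 .$$
Remove the agents of $D$ one at a time. This never raises the fraction of their color on any resource, so $M$ is multiplied by at most $\prod_{a\in D}f(a,\mathbf s)$. Then insert them into $q$. The $j$-th agent gets a fraction of at least $j/(N+j)$, so $M$ is multiplied by at most $\binom{N+d}d$. Thus, executing a profitable pair at least halves $M$.

Starting from any profile, we execute fraction-raising moves and profitable pairs as long as one exists. This takes $O(n^3\log t)$ steps. To find a profitable pair, it suffices to test, for each $q$, each color and each $d$, the $d$ agents of that color in $Y(q)$ with the smallest fractions.

The final profile is an IAE for every $\tau$. Since $d!\ge e(d/e)^d$, it satisfies
$$\prod_{a\in D}f(a,\mathbf s)\ \ge\ \frac{d!}{2(N+d)^d}\ \ge\ \Big(\frac{d}{e(N+d)}\Big)^d .\qquad\square$$

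### 2.2 Impact-Blind Equilibria

For impact-blind agents we can use the logarithmic Nash welfare $\Phi(\mathbf s)=\sum_a\ln f(a,\mathbf s)$. Its maximizers satisfy a finer inequality, which we need in Section 3.2. Let $\psi(\gamma)=\gamma\ln(1+1/\gamma)$ for $\gamma>0$ and $\psi(0)=0$. Note that $0\le\psi\le1$.

**Lemma 1.** *Every maximizer $\mathbf s$ of $\Phi$ is an $e^2$-safe IBE.*

*Moreover, let $Z$ be a monochromatic set of agents. Give each of them an accessible target resource, and let $z_q$ be the number with target $q$. If $\nu$ agents of their color use $\mathbf s(a)$ and $d$ of these belong to $Z$, put $\gamma_a=(\nu-d)/d$. Then*
$$\sum_{a\in Z}\big(\ln f(a,\mathbf s)+\psi(\gamma_a)+f(a,\mathbf s)\big)\ \ge\ \sum_{q:\,z_q>0} z_q\ln\frac{z_q}{\#(q,\mathbf s)+z_q}.\tag{2}$$

*Proof.* Suppose that an impact-blind improving move leads from $\mathbf s$ to $\mathbf s'$. Let $\pi_q$ be the color distribution of $q$ in $\mathbf s$. For empty $q$, let it be the point mass on the color of the moving agent. Gibbs' inequality, applied to each resource, gives
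$$\Phi(\mathbf s')\ \ge\ \sum_a\ln\pi_{\mathbf s'(a)}(\text{color of }a)\ >\ \Phi(\mathbf s).$$
This is a contradiction, so $\mathbf s$ is an IBE.

With $\Lambda(v)=v\ln v$, we have $\Phi=\sum_{q,i}\Lambda(\#_i(q,\cdot))-\sum_q\Lambda(\#(q,\cdot))$. First remove $Z$. Consider a resource with $N$ users, of which $\nu$ have the color of $Z$ and $d\ge1$ belong to $Z$. For $\gamma=(\nu-d)/d$, we have
$$\Lambda(\nu-d)-\Lambda(\nu)=-d\ln\nu-d\,\psi(\gamma),$$
$$\Lambda(N)-\Lambda(N-d)\ \ge\ d\ln N+(N-d)\frac dN\ \ge\ d\ln N+d\Big(1-\frac\nu N\Big).$$
So the removal changes $\Phi$ by at least $|Z|$ minus the left side of (2).

Now insert $z=z_q\geq 1$ agents into $q$, which at this point has $N'\le\#(q,\mathbf s)$ users. The term of their color grows by at least $\Lambda(z)$, and $\Lambda(N'+z)-\Lambda(N')\le z(1+\ln(N'+z))$. So the insertions change $\Phi$ by at least the right side of (2) minus $|Z|$. The total change is at most $0$, which proves (2).

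Finally, using (2) with a single target and $\psi,f\le1$ gives (1) with $\beta=e^2$. $\square$

## 3 Equilibrium Quality

In this section, we determine the order of the Price of Stability, separate the two equilibrium concepts, and solve the impact-blind case of two colors.

### 3.1 Price of Stability

We start with a bound that holds for all profiles.

**Lemma 2.** *Every profile satisfies $W(\mathbf s)\ge\tau n/(1+\tau t)$. For $\tau=1$, it satisfies $W(\mathbf s)\ge n/t$.*

*Proof.* Each color present on $q$ contributes $\#(q,\mathbf s)$ to $\sum_a1/f(a,\mathbf s)$, so this sum is at most $tn$. We have $1/u\le1/f+1/\tau$, and $u=f$ for $\tau=1$. Both claims follow from $W(\mathbf s)\sum_a1/u(a,\mathbf s)\ge n^2$. $\square$

Hence, the Price of Anarchy is at most $1+\tau t$. It is also at least $\tau t$. To see this, let $t$ equally large groups of distinct colors share one resource. Give each group a private alternative that holds $t$ fixed agents of another color. Sharing is an IAE, and the ratio tends to at least $\tau t$ as the groups grow.

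Safe equilibria do much better.

**Theorem 2.** *Every $e$-safe profile $\mathbf s$, in particular the IAE of Theorem 1, satisfies*
$$\frac{W(\mathbf s)}{\tau n}\ \ge\ \frac1{4e}\Big(\frac{\mathrm{OPT}}{\tau n}\Big)^2\qquad\text{and}\qquad\frac{\mathrm{OPT}}{W(\mathbf s)}\ \le\ 2\sqrt{e(1+\tau t)}.$$

*Proof.* Consider a nonempty set $D_{iq}$. Its agents have a common utility $u^*\le x_{iq}/N_q^*$ in $\mathbf s^*$. Sort them by increasing fraction in $\mathbf s$, and apply (1) to the first $j$ of them. The $j$-th agent has a fraction of at least
$$\frac{j}{e(N_q+N_q^*)}\ \ge\ \frac j{x_{iq}}\cdot\frac{u^*N_q^*}{e(N_q+N_q^*)}.$$
The right side is at most $\tau$, so it also bounds her utility from below. Summing over $j$, the total utility of $D_{iq}$ in $\mathbf s$ is at least $x_{iq}u^*N_q^*/(2e(N_q+N_q^*))$.

We sum over all $i$ and all $q$ with $N_q^*>0$. Using $W_q^*\le\tau N_q^*$ and then the Cauchy–Schwarz inequality, we get
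$$W(\mathbf s)\ \ge\ \sum_q\frac{W_q^*N_q^*}{2e(N_q+N_q^*)}\ \ge\ \frac1{2e\tau}\sum_q\frac{(W_q^*)^2}{N_q+N_q^*}\ \ge\ \frac{\mathrm{OPT}^2}{4e\tau n}.$$
Multiplying this with the first bound of Lemma 2 gives the second claim. $\square$

For a matching lower bound, *every* equilibrium must be bad. The difficulty is that homophily is self-reinforcing: a color that avoids a resource usually has no reason to start using it. We overcome this with a cascade that starts at one end of a long chain of resources.

Let $g=\lceil1/\tau\rceil$ and $t\ge3g$. Put $p=\lfloor(t-g)/2\rfloor\ge g$ and $\xi=\sqrt{2p/g}$. We use $g$ *host colors*, $p$ *guest colors* and $p$ *filler colors*. For integers $K\ge y\ge1$, let $x=\lfloor\xi y\rfloor$ and $C=gx+p(y+1)$. The *cascade instance* has the following parts.

- There are *homes* $h_1,\dots,h_K$. Each holds $x$ fixed agents of every host color, called *hosts*, and one fixed agent of every guest color.
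- There are *outposts* $o_1,\dots,o_{K+y-1}$. Each holds $\lceil C/p\rceil$ fixed agents of every filler color.
- For every guest color and every pair $(\ell,j)$ with $1\le\ell\le K$ and $\ell\le j<\ell+y$, there is one *guest* of that color with access to $h_\ell$ and $o_j$.

A home has at most $C$ users, while an outpost has at least $C$ fixed users.

**Lemma 3.** *If no guest has an impact-blind improving move, then all guests use their homes.*

*Proof.* Otherwise, among the guests on outposts, choose one whose pair $(\ell,j)$ minimizes $\ell+j$. Let $i$ be her color.

The guests of color $i$ with pairs $(\ell,j')$, where $\ell\le j'<j$, are all on $h_\ell$. Together with the fixed agent of color $i$, this gives $\rho_i(h_\ell,\mathbf s)\ge(j-\ell+1)/C$.

Every guest of color $i$ on $o_j$ has a pair $(\ell',j)$ with $\ell\le\ell'\le j$. So the chosen guest has a fraction of at most $(j-\ell+1)/(C+1)$. This is less than $\rho_i(h_\ell,\mathbf s)$, and it is less than $y/C<1/p\le\tau$. Thus, moving home is impact-blind improving. $\square$

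**Theorem 3.** *For $t\ge3\lceil1/\tau\rceil$, we have*
$$\text{IBE-PoS}(t,\tau)\ \ge\ \lambda(t,\tau):=\frac14\sqrt{\frac{t}{\lceil1/\tau\rceil}-2}-\frac18 .$$

*Proof.* If all guests use their outposts, every host has the fraction $x/(gx+p)\le\tau$. So $\mathrm{OPT}\ge KU$, where
$$U=\frac{gx^2}{gx+p}.$$
By Lemma 3, every IBE has welfare at most $(K+y)U'$, where
$$U'=\frac{gx^2+p(y+1)^2}{C}+\Big\lceil\frac Cp\Big\rceil .$$
The two summands are the sums of the fractions on one home and on one outpost.

As $y\to\infty$, we have $U/y\to\xi$. Since $C\ge py$ and $g\xi^2=2p$, we also have
$$\limsup_{y\to\infty}\frac{U'}y\ \le\ \Big(\frac{g\xi^2}p+1\Big)+\Big(\frac{g\xi}p+1\Big)=4+\frac2\xi .$$
Therefore,
$$\liminf_{y\to\infty}\frac U{U'}\ \ge\ \frac{\xi}{4+2/\xi}\ \ge\ \frac\xi4-\frac18\ \ge\ \lambda(t,\tau),\tag{3}$$
where the last step uses $2p\ge t-2g$. Letting $K\to\infty$ for each $y$ proves the theorem. $\square$

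Since $\lceil1/\tau\rceil\le2/\tau$ and the Price of Stability is at least $1$, Theorems 2 and 3 give our main result.

**Corollary 1.** *Both $\text{IBE-PoS}(t,\tau)$ and $\text{IAE-PoS}(t,\tau)$ are $\Theta(\sqrt{1+\tau t})$, uniformly in $t\ge2$ and $\tau\in(0,1]$.*

The cascade also shows that the square law is tight up to a constant factor. For $\tau=1$ and large $t$, $y$ and $K/y$, it has $n=(1+o(1))Kyt$. Thus $\mathrm{OPT}/n\ge(1-o(1))/\sqrt t$, while every equilibrium has $W/n\le(4+o(1))/t$.

### 3.2 The Cost of Impact-Awareness

In this subsection, $\tau=1$. All asymptotic notation refers to $t\to\infty$ and is uniform over the instances. For resources with $N_q^*>0$, let
$$S_q=\Big(\sum_ix_{iq}^2\Big)^{1/2},\qquad\sigma_q=\frac{S_q}{N_q^*}\in\Big[\frac1{\sqrt t},1\Big],\qquad S=\sum_qS_q .$$
Then $W_q^*=\sigma_qS_q=\sigma_q^2N_q^*$, so $\mathrm{OPT}\le S\le n$.

**Lemma 4.** *Every $\beta$-safe profile satisfies $W(\mathbf s)\ge S^2/(\beta(n+S))$.*

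*Proof.* By (1) and the AM–GM inequality, the total utility of $D_{iq}$ in $\mathbf s$ is at least $x_{iq}^2/(\beta(N_q+S_q))$. Summing over $i$ gives $S_q^2/(\beta(N_q+S_q))$. Now sum over $q$ and apply the Cauchy–Schwarz inequality. $\square$

Impact-aware agents enter resources on which their color is absent. We use this twice in the next lower bound: first to flood the homes, and then to disperse the hosts one at a time.

**Theorem 4.** *We have*
$$(1-o(1))\sqrt{\frac{t}{2+2\sqrt2}}\ \le\ \text{IAE-PoS}(t,1)\ \le\ e\Big(\frac{\sqrt t}4+2\Big).$$
*The lower bound holds even if the best IAE is compared with the best IBE instead of the optimum.*

*Proof.* **Upper bound.** Let $\theta=1/\sqrt t$ and $\sigma=S/n$. From $(\sigma_q-\theta)(1-\sigma_q)\ge0$ we get $\sigma_q^2\le(1+\theta)\sigma_q-\theta$. Multiplying by $N_q^*$ and summing gives $\mathrm{OPT}\le(1+\theta)S-\theta n$. By Lemma 4, the IAE of Theorem 1 satisfies
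$$\frac{\mathrm{OPT}}{W(\mathbf s)}\le e\,\frac{(1+\sigma)((1+\theta)\sigma-\theta)}{\sigma^2}=e\Big(1+\theta+\frac1\sigma-\frac\theta{\sigma^2}\Big)\le e\Big(2+\frac1{4\theta}\Big).$$

**Construction.** Let $t$ be large and $\kappa=1+\sqrt2$. We use $g=\lceil t^{3/4}\rceil$ host colors and $p=t-g$ guest colors. For every *rank* $j=1,\dots,\lceil\sqrt2\,t\rceil$, put
$$b_j=\Big\lfloor\frac{pt}{t+j}-3\sqrt t\Big\rfloor,\qquad x_j=\Big\lfloor b_j\sqrt{2\kappa/t}\Big\rfloor,\qquad r_{j\ell}=\min\Big\{g,\Big\lfloor\frac{b_j}\ell\Big\rfloor\Big\}\quad(1\le\ell\le x_j).$$
Then $b_j=\Theta(t)$, $b_j\le p$ and $x_j\le3\sqrt t$. In particular, $b_j+x_j\le pt/(t+j)$. Let $\Delta$ be a common multiple of all products $b_jr_{j\ell}$.

- There are $\Delta$ outposts. For every guest color, each outpost holds $t$ fixed agents and is accessible to one guest of every rank.
- List the $p\Delta$ guests of rank $j$ so that their colors repeat cyclically. Cut the list into blocks of size $b_j$, and give each block access to its own *home of rank $j$*.
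- Color the homes of rank $j$ cyclically with the host colors. Each home is accessible to $x_j$ hosts of its color, numbered $1,\dots,x_j$.
- For all $j$ and $\ell$, list the hosts with number $\ell$ at the homes of rank $j$ in this cyclic order. Cut the list into blocks of size $r_{j\ell}$, and give each block access to its own *refuge*.

Within each block, all colors are distinct.

**The unique IAE.** Suppose that some guests use their outposts, and take one of highest rank $j$. Her fraction is less than $(t+j)/(pt)\le1/(b_j+x_j)$. Moving home gives her at least $1/(b_j+x_j)$. So in an IAE, all guests use their homes.

Now suppose that a home of rank $j$ holds a host, and take the one with the highest number $\ell$. Her fraction is less than $\ell/b_j\le1/r_{j\ell}$, and her refuge gives her at least $1/r_{j\ell}$. So in an IAE, all hosts use their refuges.

In this profile, each outpost contributes $t$ to the welfare, and each home and each refuge contributes $1$. Thus,
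$$\frac W\Delta=t+\sum_j\frac p{b_j}+\sum_j\frac p{b_j}\sum_{\ell\le x_j}\frac1{r_{j\ell}} .$$
We have $p/b_j=(1+o(1))(1+j/t)$, so the first two terms add up to $(2+\sqrt2+o(1))t=(\sqrt2\kappa+o(1))t$. Since $b_j/\ell\ge\sqrt{t/(2\kappa)}\to\infty$, we also have
$$\sum_{\ell\le x_j}\frac1{r_{j\ell}}\ \le\ \frac{x_j}g+(1+o(1))\frac{x_j^2}{2b_j}\ =\ (1+o(1))\frac{\kappa b_j}t .$$
Hence, the last term is at most $(\sqrt2\kappa+o(1))t$, and $W/\Delta\le(2\sqrt2\kappa+o(1))t$.

**A good IBE.** Let all guests use their outposts and all hosts use their homes. The hosts have utility $1$, and each guest sees the fraction $0$ on her home. So this is an IBE. Its welfare is at least
$$\Delta\sum_j\frac{p\,x_j}{b_j}=(2\sqrt\kappa-o(1))\,t^{3/2}\Delta .$$
The ratio of the two welfare values is at least $(1-o(1))\sqrt{t/(2\kappa)}$. $\square$

To show that impact-blind agents do better, we need a numerical estimate.

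**Lemma 5.** *For all $\gamma\ge0$, we have $\min\{1+\gamma,3\}\ge\frac56e^{\psi(\gamma)}$.*

*Proof.* Since $e^{\psi}\le e<3$, it suffices to show that $h(\gamma)=\ln(1+\gamma)-\psi(\gamma)$ is at least $\ln\frac56$. We have
$$h'(\gamma)=\frac2{1+\gamma}-\ln\Big(1+\frac1\gamma\Big),\qquad h''(\gamma)=\frac{1-\gamma}{\gamma(1+\gamma)^2}.$$
So $h'$ increases on $(0,1]$ and then decreases to $0$. Moreover, $-0.01<h'(\frac14)<0<h'(\frac13)$. Hence, $h$ attains its minimum in $[\frac14,\frac13]$, where it is convex. The minimum is at least $h(\frac14)-\frac{0.01}{12}>-0.181>\ln\frac56$. $\square$

**Theorem 5.** *We have*
$$\Big(\frac14-o(1)\Big)\sqrt t\ \le\ \text{IBE-PoS}(t,1)\ \le\ \Big(\frac14\sqrt{\frac65}+o(1)\Big)\sqrt t .$$

*Proof.* The lower bound is Theorem 3. For the upper bound, let $\mathbf s$ maximize $\Phi$. Write $W=W(\mathbf s)$ and $f_a=f(a,\mathbf s)$. We may assume that $\mathrm{OPT}\ge\sqrt t\,W/4$.

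By Lemmas 1 and 4,
$$tW^2/16\le\mathrm{OPT}^2\le S^2\le2e^2nW.$$
Together with Lemma 2, this shows that $W=\Theta(n/t)$ and that $S$ and $\mathrm{OPT}$ are $\Theta(n/\sqrt t)$.

Split the resources used in $\mathbf s^*$ into $H=\{q:\sigma_q>t^{-1/4}\}$ and the rest $R$. Let $n_H$ and $n_R$ be their numbers of users in $\mathbf s^*$. Then
$$n_H\le t^{1/4}S=O(nt^{-1/4})\qquad\text{and}\qquad\sum_{q\in R}W_q^*\le t^{-1/4}S=o(\mathrm{OPT}).$$
In particular, $H$ and $R$ are nonempty for large $t$. Define $\eta$ and $\delta$ by
$$\eta n=\sum_{q\in H}(N_q+S_q),\qquad\delta n=\sum_{q\in R}(N_q+S_q).$$
Then $\eta+\delta\le1+o(1)$. Also $\delta n\ge n_R/\sqrt t$, so $0\le\ln(t\delta)\le\ln(2t)$ for large $t$.

We show that a small $\eta$ forces high welfare for one set of agents, and that a small $\delta$ forces high welfare for all the others.

**Step 1: a small $\eta$.** For each $q\in H$, choose a largest set $D_{iq}$. Its size is at least $W_q^*$ and at most $S_q$. Let $Z$ be the union of these sets and $z=|Z|$. Then $(1-o(1))\mathrm{OPT}\le z\le S$.

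Apply (2) to each color class of $Z$, with targets $\mathbf s^*(a)$, and add the results. The log-sum inequality gives
$$\sum_{a\in Z}\big(\ln f_a+\psi(\gamma_a)\big)\ \ge\ z\ln\frac z{\eta n}-W .$$
Whenever a resource has $\nu$ users of some color in $\mathbf s$ and $d$ of them belong to $Z$, mark $\min\{\nu,3d\}$ of these $\nu$ agents. Let $B$ be the set of marked agents, so $|B|\le3z=O(n/\sqrt t)$. By Lemma 5, the AM–GM inequality and $W=o(z)$,
$$\sum_{a\in B}f_a=\sum_{a\in Z}\min\{1+\gamma_a,3\}f_a\ \ge\ \frac56\sum_{a\in Z}e^{\psi(\gamma_a)}f_a\ \ge\ \Big(\frac56-o(1)\Big)\frac{z^2}{\eta n}.\tag{4}$$

**Step 2: a small $\delta$.** Apply (2) to each entire color class of $A$, again with targets $\mathbf s^*(a)$. Now every $\gamma_a$ is $0$. Each resource contributes at most $t$ terms to the right side, so the log-sum inequality gives
$$\sum_{a\in A}\ln f_a\ \ge\ n_R\ln\frac{n_R}{t\delta n}+n_H\ln\frac{n_H}{t\eta n}-W\ \ge\ -n\ln(t\delta)-o(n).$$
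The last step uses $n_H=O(nt^{-1/4})$ and $\eta\le2$. Since $\ln f_a\le0$, the bound remains valid if we sum over $A\setminus B$ only. This set has $(1-O(t^{-1/2}))n$ agents and $\ln(t\delta)=O(\ln t)$. So the AM–GM inequality yields
$$\sum_{a\notin B}f_a\ \ge\ (1-o(1))\frac n{t\delta}.\tag{5}$$

Adding (4) and (5) and using $\eta\delta\le\frac14+o(1)$, we obtain
$$W\ \ge\ (1-o(1))\,2z\sqrt{\frac5{6t\eta\delta}}\ \ge\ (1-o(1))\,4\sqrt{\frac5{6t}}\;\mathrm{OPT}.\qquad\square$$

Thus, for large $t$, the IAE-PoS exceeds the IBE-PoS by a factor of more than $1.66$.

### 3.3 Two Colors

With two colors, a resource is described by its red fraction $z$. Its average utility is
$$\omega(z)=z\min\{z,\tau\}+(1-z)\min\{1-z,\tau\}.$$
Let $\hat\omega$ be the largest convex function on $[0,1]$ that is at most $\omega$. The next lemma shows that the only source of inefficiency is now the non-convexity caused by the threshold.

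**Lemma 6.** *We have $\text{IBE-PoS}(2,\tau)=\max_z\omega(z)/\hat\omega(z)$.*

*Proof.* **Upper bound.** Let $z_q$ be the red fraction of $q$ in $\mathbf s$, and let $V(\mathbf s)=\sum_q\#(q,\mathbf s)\,\hat\omega(z_q)$. Choose a supporting line $L_z$ of $\hat\omega$ at every $z\in[0,1]$. By convexity, $L_z(1)$ is nondecreasing in $z$.

Suppose that a red agent makes an impact-blind improving move from $q_1$ to $q_2$, leading to $\mathbf s'$. Set $z_q=1$ for resources that are empty in $\mathbf s$. Then $z_{q_2}>z_{q_1}$, and
$$V(\mathbf s')\ge\sum_q\big(\#_{\rm red}(q,\mathbf s')L_{z_q}(1)+\#_{\rm blue}(q,\mathbf s')L_{z_q}(0)\big)=V(\mathbf s)+L_{z_{q_2}}(1)-L_{z_{q_1}}(1)\ge V(\mathbf s).$$
Blue moves are symmetric. Every such move decreases the potential $M$, so impact-blind dynamics lead from $\mathbf s^*$ to an IBE $\mathbf s$. This IBE satisfies
$$W(\mathbf s)\ge V(\mathbf s)\ge V(\mathbf s^*)\ge\mathrm{OPT}\cdot\min_z\frac{\hat\omega(z)}{\omega(z)}.$$

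**Lower bound.** By symmetry, some maximizer $z$ of $\omega/\hat\omega$ is at most $\frac12$. If $\tau<\frac12$, both functions are constant on $[\tau,1-\tau]$. So we may also assume that $z\le\tau$.

If $\hat\omega(z)=\omega(z)$, there is nothing to prove. Otherwise, there are $z_1<z<z_2$ and $\alpha\in(0,1)$ with
$$z=\alpha z_1+(1-\alpha)z_2\qquad\text{and}\qquad\hat\omega(z)=\alpha\omega(z_1)+(1-\alpha)\omega(z_2).$$
Put a mass $\alpha$ with red fraction $z_1$ on $q_1$, and a mass $1-\alpha$ with red fraction $z_2$ on $q_2$. Transferring a suitable red mass $\mu$ from $q_2$ to $q_1$ brings $q_1$ to the fraction $z$ and leaves $q_2$ at the fraction $z$ or empty. Give a red mass $(1-\varepsilon)\mu$ on $q_2$ access to both resources, and fix all other agents. Then scale the masses by a large $n$ and round.

In every profile, the red fraction is below $z\le\tau$ on $q_1$ and above $z$ on $q_2$. So in the unique IBE, all non-fixed agents use $q_2$, and the average utility tends to $\hat\omega(z)$. If they all use $q_1$, the average utility tends to $\omega(z)$ as $n\to\infty$ and then $\varepsilon\to0$. $\square$

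**Theorem 6.** *Let $\omega_0=\tau^2+(1-\tau)^2$. Then*
$$\text{IBE-PoS}(2,\tau)=\begin{cases}\dfrac4{4-\tau}&\text{if }\tau\le\frac12,\\[2ex]\dfrac{\omega_0}{\tau-\tau^2/4}&\text{if }\frac12\le\tau\le2-\sqrt2,\\[2ex]\dfrac{\omega_0}{\omega_0-(3-2\sqrt2)\tau^2/4}&\text{if }2-\sqrt2\le\tau\le2\sqrt2-2,\\[2ex]\dfrac{\omega_0}{\omega_0-(1-\tau)(1-\sqrt{2-2\tau})^2}&\text{if }2\sqrt2-2\le\tau\le1.\end{cases}$$
*The maximum is $8/7$, attained at $\tau=\frac12$. For $\tau\le\frac12$, also $\text{IAE-PoS}(2,\tau)=4/(4-\tau)$.*

*Proof.* By symmetry, it suffices to consider $[0,\frac12]$. Let $z_0=\min\{\tau,1-\tau\}$. On $[0,z_0]$, we have $\omega(z)=z^2-\tau z+\tau$. On $[z_0,\frac12]$, we have $\omega(z)=\tau$ if $\tau\le\frac12$, and $\omega(z)=2z^2-2z+1$ otherwise.

**Case 1 ($\tau\le2-\sqrt2$):** The minimum of $\omega$ is $\tau-\tau^2/4$, attained at $\tau/2$. So $\hat\omega$ equals $\omega$ on $[0,\tau/2]$ and equals this minimum on $[\tau/2,\frac12]$. On the latter interval, $\omega$ is largest at $z_0$. This gives the first two formulas.

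**Case 2 ($2-\sqrt2\le\tau\le2\sqrt2-2$):** The two parabolas have a common tangent that touches them at
$$z_1=1-\frac{(1+\sqrt2)\tau}2\ge0\qquad\text{and}\qquad z_2=1-\frac{(2+\sqrt2)\tau}4\le\frac12.$$
The envelope follows this tangent on $[z_1,z_2]$ and equals $\omega$ elsewhere in $[0,\frac12]$. Thus, $\omega(z_0)-\hat\omega(z_0)=(z_0-z_1)^2=(3-2\sqrt2)\tau^2/4$.

**Case 3 ($\tau\ge2\sqrt2-2$):** The tangent from $(0,\tau)$ to the second parabola touches it at $z_2=\sqrt{(1-\tau)/2}$. Its slope $4z_2-2$ is at most $-\tau$, so it stays below the first parabola. The envelope follows this tangent on $[0,z_2]$ and equals $\omega$ on $[z_2,\frac12]$. Thus, $\omega(z_0)-\hat\omega(z_0)=2(z_2-z_0)^2=(1-\tau)(1-\sqrt{2-2\tau})^2$.

In Cases 2 and 3, $\omega$ is convex on both sides of $z_0$. A convex function divided by a positive affine function attains its maximum over an interval at an endpoint. So the ratio is largest at $z_0$, where $\omega(z_0)=\omega_0$.

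The first formula increases to $\frac87$. The second is at most $\frac87$ because $(2\tau-1)(8\tau-7)\le0$. In Cases 2 and 3, the gap is at most $\frac1{32}$ and $\hat\omega\ge\frac12$, so the ratio is at most $\frac{17}{16}$.

Finally, for $\tau\le\frac12$, every profile has welfare between $(\tau-\tau^2/4)n$ and $\tau n$. This gives the claim on the IAE-PoS. $\square$

## 4 Complexity

Theorem 2 compares our algorithm with the social optimum, which may be far from stable. One could hope for a better guarantee relative to the best equilibrium. We rule this out by letting a formula decide whether the cascade starts. The variable and clause agents are adapted from Theorem 1 of Gadea Harder et al. (2023).

**Theorem 7.** *Fix $\tau$ and $t\ge9\lceil1/\tau\rceil$. For every constant $1\le\alpha<\lambda(t,\tau)$, it is NP-hard to approximate the welfare of the best IBE, or of the best IAE, within the factor $\alpha$.*

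*Proof.* We reduce from 3SAT and use the cascade instance of Section 3.1, where now $p\ge4g$. By (3), we can fix a constant $y$ with $U/U'>\alpha$ and $xy\ge6C$.

Given a formula with $c$ clauses, we add a separate copy of the following gadget for each guest color $i$.

- An *alarm* resource $w_i$ holds one fixed agent of color $i$ and $6C$ fixed agents of a filler color.
- For each outpost $o_j$ with $j<y$ or $j>K$, there are $y$ *anchors* of color $i$ with access to $o_j$ and $w_i$.
- For each variable, there are two *literal resources* and $2v$ *variable agents* of a filler color with access to both.
- For each clause, there are $6C$ *clause agents* of color $i$ with access to $w_i$ and to the resources of the clause's literals.

We set $v=6Cc\,|Y(w_i)|$. The total number $n'$ of added agents is polynomial in the size of the formula and does not depend on $K$.

**The formula is satisfiable.** Fix a satisfying assignment. Put the variable agents on the false literals, the clause agents on true literals, and all guests and anchors on their outposts. The variable and clause agents have the fraction $1$.

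Each outpost has between $y$ and $2y$ users of each guest color, and at most $C+p+2py\le3C$ users in total. So guests and anchors have a fraction of at least $y/(3C)$. A guest who moves home gets at most $2/x\le y/(3C)$. An anchor who moves to her alarm gets $2/(6C+2)<y/(3C)$. Hence, this is an IAE, and its welfare is at least $KU$.

**The formula is unsatisfiable.** Consider any IBE and any guest color $i$. For each variable, one of its two literal resources holds at least $v$ variable agents. Declare such a literal false. Some clause is then violated, so all its literal resources hold at least $v$ variable agents.

On these resources, its clause agents would have a fraction below $6Cc/v=1/|Y(w_i)|$. This is at most $\tau$ and at most the fraction of color $i$ on $w_i$. So these $6C$ clause agents use $w_i$, and therefore $\rho_i(w_i,\mathbf s)\ge\frac12$.

An anchor on an outpost would have a fraction of at most $2y/C<2/p\le\min\{\frac12,\tau\}$. Thus, all anchors of all guest colors use their alarms. Now Lemma 3 applies, and the welfare is at most $(K+y)U'+n'$.

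Since $U/U'>\alpha$, some $K=O(n')$ satisfies $KU>\alpha((K+y)U'+n')$. As every IAE is an IBE, the gap holds for both equilibrium concepts. $\square$

Together with Theorem 2, this shows that, unless P = NP, the best polynomial-time approximation ratio for both problems is $\Theta(\sqrt{\tau t})$ once $\tau t$ exceeds an absolute constant.

## 5 Conclusion and Outlook

With two colors, an impact-blind improving move pulls the compositions of two resources apart, so it never decreases a convex measure of segregation. With many colors, the entropy still protects the welfare, but only up to a square law. The resulting loss of $\Theta(\sqrt{1+\tau t})$ is unavoidable, and for $\tau=1$ and large $t$ it is strictly larger if agents know their own impact.

We have not determined the leading constants. We conjecture that $1/4$ is the correct impact-blind constant for $\tau=1$. The factor $\frac56$ in Lemma 5 is the only loss in our proof of that bound. The exact IAE-PoS for two colors and $\tau>\frac12$ is also open. Finally, our lower bounds use carefully designed accessibility graphs. It would be interesting to know whether geographic access, as in school choice, permits better guarantees.
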